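# The limiting sample complexity of smooth boosting and the locality of weakly learnable classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a class can be learned to advantage $\gamma$ from $m$ samples over every $\kappa$-smooth distribution. Blanc, Hayderi, Koch, and Tan showed that strong learning it can take $\tilde\Omega(m/\gamma^2)$ samples when $\kappa$ is a constant, whereas $O(m/\gamma)$ suffice when $\kappa=\infty$. We ask what happens when $\kappa$ is large but finite. We prove that $\tilde O(m/\gamma)$ samples suffice once $\kappa$ exceeds a threshold depending on $\gamma$ alone. We also prove that this threshold is superpolynomial: for $\kappa=\gamma^{-a}$, strong learning can take $m/\gamma^{1+\Omega(1/a)}$ samples.

The upper bound rests on a structure theorem. After $\tilde O(m/\gamma)$ bits about the target are revealed, almost every label is a junta of $\mathrm{poly}(1/\gamma)$ symbols of a hidden string of length $O_\gamma(m)$.

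## 1 Introduction

A weak learner predicts slightly better than a coin toss. Boosting makes it accurate by running it on reweighted distributions [Sch90, Fre95]. The more reweightings it has to handle, the stronger is the assumption that it exists. The usual way to grade this assumption is *smoothness*: a distribution on a finite domain $X$ is $\kappa$-smooth if no point has probability above $\kappa/|X|$. Boosters that keep $\kappa$ bounded were formalized by Servedio [Ser03], in whose application $\kappa$ is the factor by which reweighting can magnify noise.

**The price of smoothness.** Blanc, Hayderi, Koch, and Tan [BHKT24] studied the *overhead* of boosting, the worst-case ratio between the sample complexities of strong and weak learning. They found that it is $\tilde\Theta(1/\gamma^2)$ for constant $\kappa$ and $\Theta(1/\gamma)$ for distribution-independent weak learners.

Their arguments leave the range in between open. Their lower bound decays like $1/(\gamma^2\kappa^7)$, so it stops beating $1/\gamma$ at $\kappa\approx\gamma^{-1/7}$. Their $O(1/\gamma)$ bound runs the weak learner on the uniform distribution over a shattered set, whose smoothness parameter grows with the domain.

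## 2 This work

We ask whether the overhead falls to its distribution-independent value as $\kappa$ grows, and if so, how fast. The answer could have been no: over a huge domain, a weak learner for $\kappa$-smooth distributions may fail on every small set of points, however large $\kappa$ is.

**Definition 2.1.** An *$(m,\gamma,\kappa)$-weak learner* for $\mathcal C\subseteq\{\pm1\}^X$ receives $m$ examples from an unknown $\kappa$-smooth distribution $D$, labeled by an unknown $f\in\mathcal C$. It outputs $h$ whose advantage $\mathbb E_D[fh]$ is at least $\gamma$ in expectation.

Accuracy $\frac12+\gamma$ with probability $1-\gamma/2$ implies this guarantee. *Strong learning* means learning to accuracy $0.99$ over the uniform distribution.

### 2.1 First result: The separation disappears at finite smoothness

> **Theorem 1.** For every $\gamma\in(0,\frac12)$ there is a number $\kappa_0(\gamma)$ such that the following holds for all $m$ and all finite $X$. If $\mathcal C\subseteq\{\pm1\}^X$ has an $(m,\gamma,\kappa_0)$-weak learner, then $\mathcal C$ can be strong learned with probability $1-\delta$ from
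> $$O\Big(\frac{m\log^2(1/\gamma)}{\gamma}+\log\frac1\delta\Big)\ \text{ samples.}$$

This is optimal up to the factor $\log^2(1/\gamma)$, by the $\Omega(1/\gamma)$ bound of [BHKT24]. To our knowledge, nothing better than $O(m/\gamma^2)$ was known for any $\kappa$ depending only on $\gamma$. As in the distribution-independent bound of [BHKT24], the strong learner knows $\mathcal C$ and need not be efficient.

### 2.2 Second result: A separation survives polynomial smoothness

> **Theorem 2.** For every integer $a\ge1$, all sufficiently small $\gamma$, and all $m$, there is a class $\mathcal C$ such that:
> 1. **Weak learning is cheap:** $\mathcal C$ has an $(m,\gamma,\gamma^{-a})$-weak learner.
> 2. **Strong learning is expensive:** it requires $m/\gamma^{1+1/(20a)}$ samples.
>
> Moreover, Theorem 1 requires $\kappa_0(\gamma)\ge\exp\big(\Omega(\log^2(1/\gamma)/\log\log(1/\gamma))\big)$.

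We do not determine the growth of $\kappa_0$. Our upper bound on it comes from a strong regularity argument and is far larger than this lower bound.

### 2.3 Other related work

Several works bound the cost of distribution-independent boosting in terms of the weak learner's hypothesis class [AGHM21, LR22, dCLZ26]. Prairie and Tan [PT26] reduce the number of calls to the weak learner when the concept class is closed under XOR. Theorem 1 restricts neither class. Kumar [Kum25] showed that the $\gamma^2$ size loss in the hardcore theorem persists even for arbitrary distributions, so Theorem 1 has no analogue for circuit size.

Our proofs borrow several ideas. We use Hoeffding's decomposition [Hoe48], the one-step estimator from statistics, and the three-part structure theorems described in [Tao07]. We simplify a distribution by revealing a little about it, as in pinning [Mon08, RT12] and stochastic localization [Eld20, EM22]. Our subsampling of set systems is in the spirit of [KT00]. Claim 9.2 uses Stein's method and is a relative of the fact that random projections look Gaussian [Sud78, DF84], although our directions are fixed and our random vector is arbitrary.

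## 3 Proof overview for Theorem 1

Throughout, $n:=\lceil 8m/\gamma\rceil$.

### 3.1 Thickening the VC argument

The VC argument survives if points are replaced by distributions on which the target is nearly constant.

**Lemma 3.1 (No thick shattered sets).** Let $\mathcal C$ have an $(m,\gamma,\kappa)$-weak learner, and let $Q_1,\dots,Q_n$ be distributions whose average is $(\kappa/2)$-smooth. Then for some $b\in\{\pm1\}^n$, no $f\in\mathcal C$ satisfies $\Pr_{Q_i}[f\ne b_i]\le\gamma/8$ for all $i$.

The difficulty is that a class which is hard to learn need not shatter such distributions. By Parseval's identity, parities shatter only $O(\log\kappa)$ of them, whatever the number of variables. We must use the weak learner to construct the $Q_i$.

### 3.2 Weakly learnable classes are local

Draw $f$ from an arbitrary prior on $\mathcal C$. A *hint* is a random variable $\Pi$ jointly distributed with $f$, and its *cost* is the mutual information $\mathrm I(f;\Pi)$. Anything determined by the hint is *public*.

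**Definition 3.2 (Local representation).** A *$(k,C)$-local representation* consists of a hint together with:

- public sets $J$ and $\Sigma$ with $|J|\le Cm$ and $|\Sigma|\le C$;
- a string $z\in\Sigma^J$ determined by $f$ and the hint;
- for each $x$, a public set $S(x)\subseteq J$ of size at most $k$ and a public Boolean function $g_x$ of $z_{S(x)}$.

Its *error* is $\Pr[f(x)\neq g_x(z)]$, over $f$, the hint, and a uniform $x$.

> **Theorem 3 (Locality).** Let $\varepsilon\in(0,1)$. If $\mathcal C$ has an $(m,\gamma,\mathrm{poly}(1/\gamma\varepsilon))$-weak learner, then under any prior it has a $(k,C)$-local representation of error at most $\varepsilon$ and cost $O(n\log^2(1/\gamma\varepsilon))$. Here $k=\mathrm{poly}(1/\gamma\varepsilon)$, and $C$ depends only on $\gamma$ and $\varepsilon$.

Thus all such classes resemble the lifted classes of [BHKT24], in which each label is a function of a few table lookups. The proof has two steps.

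**Lemma 3.3 (Step 1: Linearization).** Let $\varepsilon\in(0,\frac12)$ and let $\mathcal C$ have an $(m,\gamma,1/\varepsilon)$-weak learner. There are an odd $\ell=O(\log(1/\varepsilon))$, a number $L=\mathrm{poly}(1/\varepsilon)$, a hint of cost $O(n\log^2(1/\varepsilon))$, and vectors $F(x)=o_x+V_xw\in\mathbb R^\ell$ such that
$$\Pr[f(x)\cdot\mathrm{median}(F(x))<\gamma/2]\le4\varepsilon,\qquad \mathbb E|F(x)|^2\le3\ell.$$
Here $o_x$ and $V_x$ are public, $\|V_x\|\le1$, and $w$ is determined by $f$ and the hint, with $|w|^2\le Lm$.

**Lemma 3.4 (Step 2: Linear functions are local plus Gaussian).** Let $|X|\ge m$, $L\ge1$, and $\delta\in(0,1)$. Let the $V_x$ be fixed matrices with $\ell$ rows and $\|V_x\|\le1$, and let $w$ be any random vector with $|w|^2\le Lm$.

There is a hint $\Pi$ with $\mathrm I(w;\Pi)\le4m$, and there are $J,\Sigma,S(x),z$ as in Definition 3.2 (with $w$ in place of $f$), with $k=\mathrm{poly}(\ell L/\delta)$ and $C=C(\ell,L,\delta)$, such that the conditional laws given $\Pi$ satisfy
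$$\mathbb E_{x,\Pi}\ d_{\rm BL}\big((Y_x,V_xw),\,(Y_x,Y_x+G_x)\big)\le\delta.$$
Here $Y_x$ is a public function of $z_{S(x)}$, and $G_x$ is a centered Gaussian with public covariance, independent of $w$ given $\Pi$.

The norms and the distance $d_{\rm BL}$ are defined in Section 5. To see how the steps combine, note that a Gaussian summand which often changes the sign of the median must sometimes put the median near zero. Step 1 says that this almost never happens, so the local part decides the label.

### 3.3 From locality to thick points

Reveal a small random part of $z$. For a small fraction of inputs, depending only on $\gamma$, all but one of the symbols they read are now known. Grouping these inputs by the remaining symbol gives distributions on which $f$ is nearly constant. By Lemma 3.1 and the Sauer–Shelah lemma, their labels cost only $O(n\log(1/\gamma))$ to reveal. After that no single symbol has noticeable influence on $f(x)$, and a hybrid argument shows that $f$ is essentially determined.

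## 4 Proof overview for Theorem 2

We want a class with a margin in which inputs barely overlap, so that the thick points of Section 3.3 are out of reach. Our inputs are graphs of degree-$t$ polynomials in $\mathbb F_p^2$, any two of which share at most $t$ points. A concept sums a weight vector $w$ along the graph and compares the sum to $\frac12$.

If all these sums are integers there is a margin, and one example gives advantage about $1/(t|w|^2)$. Integer weights of entropy $p^2$ need $|w|^2\approx p^2$, which yields overhead only $1/\gamma$. But the graphs are parity checks of a Reed–Muller-type code. So the sums remain integral on a much denser lattice, which offers nearly the same entropy with $|w|^2\approx p^{2-1/t}$.

## 5 Preliminaries

**Notation.** Unless stated otherwise, $x$ and $x'$ are independent and uniform on $X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Information is measured in nats. The distance $d_{\rm BL}$ between two laws is the largest difference in the expectation of a 1-Lipschitz function bounded by 1.

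**Standard facts.** We use the following three.

**Fact 5.1 (Lindeberg).** Let $Y_i\in\mathbb R^\ell$ be independent, and let $G$ be Gaussian with the mean and covariance of their sum. For every $\delta>0$,
$$d_{\rm BL}\Big(\sum_i Y_i,\,G\Big)=O\Big(\delta+\ell\delta^{-2}\sum_i\mathbb E|Y_i|^3\Big).$$

To prove this, convolve the test function with $N(0,\delta^2\mathrm{Id}/\ell)$ and replace the summands one at a time.

**Fact 5.2 (Fourier inversion).** For every dimension and all $M,\delta>0$ there are $\Xi$ and $C$ such that laws $P,Q$ with second moments at most $M$ satisfy $d_{\rm BL}(P,Q)\le\delta+C\int_{|\xi|\le\Xi}|\hat P(\xi)-\hat Q(\xi)|\,d\xi$.

**Fact 5.3 (Poisson summation; see [Ban93]).** For a full-rank lattice $\mathcal L\subset\mathbb R^N$,
$$Z(\sigma):=\sum_{w\in\mathcal L}e^{-|w|^2/2\sigma^2}\ge(\sigma\sqrt{2\pi})^N/\det\mathcal L.$$
If $w$ is drawn with probability $e^{-|w|^2/2\sigma^2}/Z(\sigma)$, then $\mathbb E e^{\langle u,w\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.

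## 6 No thick shattered sets: Proof of Lemma 3.1

Suppose every $b$ has such a concept $f_b$. Choose $b$ uniformly. Let $D_b$ be the average over $i$ of $Q_i$ conditioned on $f_b=b_i$; it is $\kappa$-smooth. The advantage of any $h$ on $D_b$ is at most
$$\frac\gamma4+\frac1n\sum_ib_i\,\mathbb E_{Q_i}h.$$

Condition on the indices $i$ that generated the $m$ examples and on their labels. These indices contribute at most $m/n\le\gamma/8$. The other $b_i$ remain independent and uniform.

Each example has KL divergence at most $\ln\frac1{1-\gamma/8}\le\gamma/4$ from its $Q_i$, which does not depend on $b$. Hence the unseen indices satisfy $\sum_i\mathrm I(b_i;h)\le m\gamma/4$. Pinsker's inequality gives $\mathbb E[b_i\mathbb E_{Q_i}h]\le\sqrt{2\,\mathrm I(b_i;h)}$, so they contribute at most $\sqrt{m\gamma/2n}\le\gamma/4$.

The expected advantage is at most $5\gamma/8$, a contradiction. ∎

## 7 Linearizing the weak learner: Proof of Lemma 3.3

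Let $h(e_1,\dots,e_m)\in[-1,1]^X$ be the learner's hypothesis on labeled examples $e_i$, averaged over its coins and over orderings. Define it arbitrarily, but symmetrically, on unrealizable inputs.

**One distribution gives a margin.** Fix $f$, and let $H_D$ be the mean of $h$ on examples from $D$. On the polytope of $(1/\varepsilon)$-smooth distributions, the correspondence $D\mapsto\arg\min_{D'}\mathbb E_{D'}[fH_D]$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $D_f$.

Write $H=H_{D_f}$. Every $(1/\varepsilon)$-smooth $D'$ has $\mathbb E_{D'}[fH]\ge\mathbb E_{D_f}[fH]\ge\gamma$. Therefore
$$\Pr_x[f(x)H(x)<\gamma]<\varepsilon.\tag{1}$$

**A one-step estimate of $H$.** Let $\nu$ be $D_f$ with its labels, and let $E$ be a sample of $n$ examples from $\nu$. Let $U(E)$ be the average of $h$ over the $m$-subsets of $E$. Define
$$\phi_e=(n+1)\big(U(E+e)-U(E)\big),\qquad \tilde H=U(E)+\mathbb E_{e\sim\nu}\phi_e.$$

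Fix $x$ and put $\rho=m/n\le\gamma/8$. Hoeffding's decomposition gives $U(E)=H+\sum_{j\ge1}U_j$ with orthogonal terms and
$$\mathbb EU_j^2=\lambda_j\tbinom mj\big/\tbinom nj\le\lambda_j\rho^j,\qquad\text{where }\ \sum_j\lambda_j=\mathrm{Var}\,h\le1.$$

The $j$-th term of $\mathbb E_eU(E+e)$ is $(1-\frac j{n+1})U_j$. So $\tilde H-H=\sum_j(1-j)U_j$, and
$$\mathbb E(\tilde H(x)-H(x))^2\le\max_j\,(j-1)^2\rho^j\le\gamma^2/64.\tag{2}$$
Also, $U(E+e)$ is the conditional expectation of $U(E)$ given the unordered sample $E+e$. Hence
$$\mathbb E\phi_e(x)^2=(n+1)^2\big(\mathbb EU(E)^2-\mathbb EU(E+e)^2\big)=(n+1)\sum_jj\,\mathbb EU_j^2\le2m.\tag{3}$$

**The estimate is linear.** Work in $L^2$ of the uniform measure on $X\times\{\pm1\}$. With respect to this measure, $\nu$ has a density $p\le2/\varepsilon$. Put
$$s_e=(\mathbb E_x\phi_e(x)^2)^{1/2},\qquad v_x(e)=\phi_e(x)/s_e,\qquad w(e)=p(e)s_e,$$
with $0/0=0$. Then $\tilde H(x)=U(E)(x)+\langle v_x,w\rangle$. The vectors $v_x$ are determined by $E$ and satisfy $\mathbb E_x|v_x|^2\le1$. By (3), $\mathbb E|w|^2\le4m/\varepsilon$.

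**Taking a median.** Let $\ell$ be the least odd integer above $\log_2(1/\varepsilon)$. The hint consists of $\ell$ independent samples $E$. Its cost is at most their KL divergence from uniform, which is at most $\ell n\ln(2/\varepsilon)$.

Stack the $\ell$ estimates as $F(x)=o_x+V_xw$, with $w$ in the direct sum of the $\ell$ spaces. By (2), each estimate misses $H(x)$ by $\gamma/2$ with probability at most $1/16$. So their median does with probability at most $2^\ell16^{-\ell/2}\le\varepsilon$.

Replace $V_x$ by $0$ if $\|V_x\|^2>\ell/\varepsilon$, and $w$ by $0$ if $|w|^2>4\ell m/\varepsilon^2$. Each event has probability at most $\varepsilon$. Rescaling gives $\|V_x\|\le1$ and $L=4\ell^2/\varepsilon^3$. Together with (1), the margin fails with probability at most $4\varepsilon$. Each coordinate of $F(x)$ either equals an estimate $\tilde H(x)$ or lies in $[-1,1]$, so $\mathbb E|F(x)|^2\le3\ell$. ∎

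## 8 Sampling and pinning blocks

This section gives two tools, each used twice. Both require that coordinates which often occur together be merged first.

**Lemma 8.1 (Sampling).** For all $k,C\ge1$ and $\theta,\delta\in(0,1)$ there is $C^*$ with the following property. Let $|J|\le Cm$, and let $S(x)\subseteq J$ have size at most $k$.

Each $S(x)$ can be partitioned into *blocks*, with at most $C^*m$ distinct blocks in all; write $I\in x$ if $I$ is a block of $S(x)$. There are a random family $\mathcal B$ of blocks with $\mathbb E|\mathcal B|\le\theta m$, and weights $W(x,I)\in[0,C^*]$ determined by $\mathcal B$, such that:

**(a)** $\mathbb EW(x,I)\le1$, and $W(x,I)>0$ only if all other blocks of $x$ lie in $\mathcal B$.

**(b)** For any fixed numbers $a(x,I)\in[0,1]$,
$$\mathbb E_{\mathcal B}\sum_I\Big|\mathbb E_x\big[\mathbf 1[I\in x]\,a(x,I)\,(W(x,I)-1)\big]\Big|\le\delta.$$

*Proof.* Start with singleton blocks. Suppose there are currently at most $C'm$ blocks, and put $\beta=\theta/C'$ and $\tau=\delta^2\beta^k/(4k^2C')$. Call a pair of blocks *heavy* if $\Pr_x[I,I'\in x]>\tau/m$. There are at most $k^2m/\tau$ heavy pairs.

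If more than a $\delta/2k$ fraction of inputs contain a heavy pair, merge one such pair in each of them and repeat with $C'+k^2/\tau$. Each round lowers the average number of blocks per input by at least $\delta/2k$, so there are at most $2k^2/\delta$ rounds.

At the end, let $X_0$ be the set of inputs with no heavy pair. Put each block in $\mathcal B$ independently with probability $\beta$. If $x\in X_0$ has $r$ blocks and all those other than $I$ lie in $\mathcal B$, set $W(x,I)=\beta^{1-r}$. Otherwise set $W(x,I)=0$. This gives (a).

In (b), inputs outside $X_0$ contribute at most $\delta/2$. On $X_0$ the weights have mean 1, and $W(x,I)$ and $W(x',I)$ are independent unless $x$ and $x'$ share a second block. So the variances of the terms indexed by $I$ sum to at most
$$\beta^{-k}\sum_{I\ne I'}\Pr[x\in X_0\text{ and }I,I'\in x]^2\le\beta^{-k}k^2\tau/m.$$
By Cauchy–Schwarz over the $C'm$ blocks, $X_0$ contributes at most $\delta/2$. ∎

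**Lemma 8.2 (Pinning).** In the setting of Lemma 8.1, let $z\in\Sigma^J$ be random and put $\Lambda=k\ln|\Sigma|$. Let $\Pi_0,\dots,\Pi_T$ be hints such that $\Pi_{t+1}$ includes $\Pi_t$, a fresh independent copy $\mathcal B_{t+1}$ of $\mathcal B$, and $z_{\mathcal B_{t+1}}$.

For uniform $x$ and uniform $t\in\{0,\dots,T-1\}$, the law of $(z_I)_{I\in x}$ given $\Pi_t$ has expected total variation distance at most $\sqrt{\Lambda(1/T+2\delta)}$ from the product of its marginals.

*Proof.* Condition on $\Pi_t$. Put $i(x,I)=\mathrm I(z_I;z_{S(x)\setminus I})$, and for each value of $\mathcal B=\mathcal B_{t+1}$ put $\Delta_I=\mathrm I(z_I;z_{\mathcal B})$. Both lie in $[0,\Lambda]$, and $i(x,I)\le\Delta_I$ whenever $W(x,I)>0$. Applying (b) with $a=i/\Lambda$ and then with $a=1$ gives
$$\mathbb E_x\sum_{I\in x}i(x,I)\le\mathbb E_{x,\mathcal B}\sum_{I\in x}W(x,I)\Delta_I+\Lambda\delta\le\mathbb E_{x,\mathcal B}\sum_{I\in x}\Delta_I+2\Lambda\delta.$$

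The expectation of $\Delta_I$ is at most the drop in the entropy of $z_I$ from $\Pi_t$ to $\Pi_{t+1}$. So the last sum averages to at most $\Lambda/T$ over $t$. By the chain rule, $\sum_{I\in x}i(x,I)$ bounds the KL divergence from the product of the marginals. Pinsker's inequality finishes the proof. ∎

## 9 Local plus Gaussian: Proof of Lemma 3.4

### 9.1 A sparse part and a flat part

**Claim 9.1.** For all $\ell$, $\delta_0>0$, and $\zeta:\mathbb N\to(0,1)$ there is $K_0$ such that the following holds. For $V_x$ as in Lemma 3.4, there are $K\le K_0$, at most $Km$ unit vectors $u_j$, and decompositions
$$V_x=\sum_{j\in S_0(x)}c_{x,j}u_j^\top+R_x+\Delta_x$$
satisfying:

1. $|S_0(x)|\le K$, $|c_{x,j}|\le K$, the sum has norm at most 1, and $\Pr_x[j\in S_0(x)]\le1/m$ for each $j$.
2. $\|R_x\|\le1$ and $\Pr_{x,x'}[\|R_xR_{x'}^\top\|>\zeta(K)]\le\zeta(K)/m$.
3. $\mathbb E_x\|\Delta_x\|^2\le\delta_0$.

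*Proof.* Each $x$ keeps a list of vectors from a common dictionary, initially empty. Let $V_x^\perp$ be $V_x$ with its rows projected off the span of the list. The *energy* is $\mathbb E_x\|V_x^\perp\|^2\le1$.

A *phase* with parameter $\eta$ runs as follows. Call $x$ *bad* if $\Pr_{x'}[\|V_x^\perp V_{x'}^{\perp\top}\|>\eta]>\eta/m$. While more than a $\delta_0/2$ fraction of inputs are bad, add to the dictionary the normalized rows of $V_{x'}^\perp$ for $\lceil m/\eta\rceil$ random $x'$. Each bad $x$ finds a new vector $u$ with $|V_x^\perp u|>\eta$ with probability at least $\frac12$. Fix a choice that serves a $\delta_0/4$ fraction of inputs, and let each of them append one such $u$. The energy drops by at least $\eta^2\delta_0/4$, so the phase ends after a bounded number of steps.

An appended vector has distance at least $\eta$ from the span of the earlier ones, so the coefficients of the projections stay bounded. To make each vector serve at most a $1/m$ fraction of inputs, split it into copies. Since $|X|\ge m$, this adds at most $2m$ times the list length to the dictionary. Thus item 1 holds between phases, for a $K$ depending only on the earlier parameters. Run the next phase with $\eta=\zeta(K)$.

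One of the first $\lceil2/\delta_0\rceil$ phases lowers the energy by at most $\delta_0/2$. Take the sum to be the projection just before that phase. Take $R_x=V_x^\perp$ just after it, except that $R_x=0$ for bad $x$. Item 2 holds by construction, and item 3 follows from Pythagoras' theorem. ∎

### 9.2 The hint

Put $q=(\delta^3/\ell L)^2$. For each $K$, choose the following in order:

- $\delta_K=\sqrt q/K^3$;
- a finite grid such that rounding any centered Gaussian of variance at most $L$ to it has $L^3$ error at most $\delta_K$;
- a sufficiently large integer $T$;
- a sufficiently small $\zeta=\zeta(K)$.

Apply Claim 9.1 with this $\zeta$ and $\delta_0=\delta^2/L$. Define
$$A=\mathbb E_xR_x^\top R_x+\frac1{Km}\sum_ju_ju_j^\top,\qquad\Gamma=L(\mathrm{Id}+mA)^{-1}.$$
Then $\operatorname{tr}A\le2$, and
$$\Gamma\preceq L\cdot\mathrm{Id},\qquad\|\Gamma^{1/2}A\Gamma^{1/2}\|_{\rm op}\le L/m,\qquad\big\|(u_j^\top\Gamma u_{j'})_{j,j'}\big\|_{\rm op}\le KL.\tag{4}$$

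Let $y_t=w+N_t$, with independent noise $N_0\sim N(0,\Gamma)$ and $N_1,\dots,N_T\sim N(0,T\Gamma)$. Let $z_j$ be $\langle u_j,w-y_0\rangle$ rounded to the grid.

Join $j$ and $j'$ by an edge if $|u_j^\top\Gamma u_{j'}|\ge K^{-4}$. By (4) the degrees are bounded, so there are $O_{K,L}(m)$ connected sets of size at most $K$. Treat the components of the graph induced on each $S_0(x)$ as single coordinates, and apply Lemma 8.1 to them. The resulting $\Lambda$ does not depend on $T$ or $\zeta$. Take $\theta=1/(T\Lambda)$, with $T$ large enough and the error in Lemma 8.1 small enough that the bound of Lemma 8.2 is at most $\delta$.

Let $\Pi_0=y_0$ and $\Pi_t=(\Pi_{t-1},y_t,\mathcal B_t,z_{\mathcal B_t})$. The hint is $(t,\Pi_t)$ for a uniform $t<T$.

To bound its cost, use the maximum-entropy property of Gaussians:
$$\mathrm I(w;y_0)\le\frac12\ln\frac{\det(L\cdot\mathrm{Id}+\mathrm{Cov}\,w)}{\det\Gamma}\le\frac12\Big(\frac{\mathbb E|w|^2}{L}+m\operatorname{tr}A\Big)\le\frac{3m}2.$$
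The mean of $y_1,\dots,y_T$ is a sufficient statistic for them and obeys the same bound. The revealed symbols cost at most $T\theta m\Lambda=m$. The total is at most $4m$.

### 9.3 The flat part is Gaussian

**Claim 9.2.** Let $U_x=(\langle u_j,w\rangle)_{j\in S_0(x)}$. Given the hint, let $G'_x$ be an independent Gaussian with the conditional mean and covariance of $R_xw$. Then
$$\mathbb E\,d_{\rm BL}\big((U_x,R_xw),(U_x,G'_x)\big)\le\delta_K.$$

*Proof.* Since $w-y_0\sim N(0,\Gamma)$, the conditional variances involved are bounded on average. By Markov's inequality and Fact 5.2, it suffices to show that the two conditional characteristic functions are close on average at each frequency $(\xi',\xi)$ in a ball. The radius of this ball and the required closeness do not depend on $T$ or $\zeta$. Below, $O(\cdot)$ hides factors independent of $m$, $T$ and $\zeta$, and $O_T(\cdot)$ may also depend on $T$.

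Fix such a frequency and $\tau\in[0,1]$. Set
$$l_x=\sum_{j\in S_0(x)}\xi'_ju_j,\qquad b_x=R_x^\top\xi,\qquad a_x=l_x+\tau b_x,\qquad\psi_x=\omega_xe^{i\langle a_x,w\rangle},$$
where the $\omega_x$ are public unit complex numbers chosen later. Write $N=N_{t+1}$ and $y=w+N$. Let $\mu$ and $\mu'$ be the means of $w$ given $\Pi_t$ and given $(\Pi_t,y)$. Let $s_x^2$ and $s_x'^2$ be the corresponding variances of $\langle b_x,w\rangle$.

**An identity.** Put $\rho_{xx'}=Ta_x^\top\Gamma a_{x'}$, and define $r_x$ by
$$\omega_xe^{i\langle a_x,y\rangle+\rho_{xx}/2}=\psi_x\big(1+i\tau\langle b_x,N\rangle+i\langle l_x,N\rangle+r_x\big).$$
The left side is a function of $(\Pi_t,y)$, so it is orthogonal to $\langle b_x,w-\mu'\rangle$. Averaging over $x$ as well,
$$\mathbb E\big[\psi_x\langle b_x,w-\mu'\rangle(1+i\tau\langle b_x,N\rangle)\big]=-\mathbb E\langle w-\mu',\,iv_1+v_2\rangle,\tag{5}$$
where $v_1=\mathbb E_x[\psi_x\langle l_x,N\rangle b_x]$ and $v_2=\mathbb E_x[\psi_xr_xb_x]$. The noise $N$ is independent of all the $\psi_x$.

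**The right side of (5) is small.** Write $v_1=\sum_j\langle u_j,N\rangle\beta_j$ with $\beta_j=\mathbb E_x[\mathbf 1[j\in S_0(x)]\,\xi'_j\psi_xb_x]$. By (4),
$$\mathbb E|v_1|^2\le TKL\;\mathbb E\sum_j|\beta_j|^2=O_T\Big(\mathbb E_{x,x'}\big[|S_0(x)\cap S_0(x')|\cdot|\langle b_x,b_{x'}\rangle|\big]\Big).$$
The intersection has size at most $K$ and expected size at most $K/m$. By Claim 9.1(2), $|\langle b_x,b_{x'}\rangle|=O(\zeta)$ outside a $\zeta/m$ fraction of pairs, and it is always $O(1)$. Hence $\mathbb E|v_1|^2=O_T(\zeta/m)$.

A Gaussian computation gives $\mathbb E[r_x\bar r_{x'}]=e^{\rho_{xx'}}-1-\rho_{xx'}$. This is $O_T(\rho_{xx'}^2)$, because $\rho_{xx'}=O_T(1)$. Also $\mathbb E_xa_xa_x^\top\preceq O(1)\cdot A$, so (4) gives $\mathbb E\rho_{xx'}^2=O_T(1/m)$. Splitting the pairs in the same way,
$$\mathbb E|v_2|^2=O_T\big(\mathbb E_{x,x'}[\rho_{xx'}^2|\langle b_x,b_{x'}\rangle|]\big)=O_T(\zeta/m).$$
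Since $|w-\mu'|\le2\sqrt{Lm}$, the right side of (5) is $O_T(\sqrt\zeta)$.

**The left side of (5) is a Stein expression.** The Jacobian of $\mu'$ in $y$ is $\mathrm{Cov}(w\mid\Pi_t,y)(T\Gamma)^{-1}$. Gaussian integration by parts therefore gives
$$\mathbb E_N[\langle b_x,w-\mu'\rangle\langle b_x,N\rangle]=-\mathbb E_Ns_x'^2.$$
So the left side equals $\mathbb E[\psi_x(\langle b_x,w-\mu'\rangle-i\tau s_x'^2)]$.

The first two conditional moments of $\langle b_x,w-y_0\rangle$ along $\Pi_0,\dots,\Pi_T$ are martingales of $L^2$ norm $O(1)$. Their increments at a uniform time have $L^2$ norm $O(T^{-1/2})$, and revealing only $y$ gives smaller increments. So replacing $(\mu',s'_x)$ by $(\mu,s_x)$ costs $O(T^{-1/2})$. Choosing $\omega_x$ to align the phases, we obtain
$$\mathbb E_{x,t,\Pi_t}\Big|\mathbb E\big[(\langle b_x,w-\mu\rangle-i\tau s_x^2)\,e^{i\langle a_x,w-\mu\rangle}\,\big|\,\Pi_t\big]\Big|=O(T^{-1/2})+O_T(\sqrt\zeta).\tag{6}$$

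**Integrating.** Let $\chi(\tau)=\mathbb E[e^{i\langle l_x+\tau b_x,w-\mu\rangle}\mid\Pi_t]$. The absolute value in (6) is $|\chi'(\tau)+\tau s_x^2\chi(\tau)|$. Its integral over $[0,1]$ bounds $|\chi(1)-e^{-s_x^2/2}\chi(0)|$, which is the distance between the two characteristic functions. It is as small as required once $T$ is large and then $\zeta$ is small. ∎

### 9.4 Small blocks are Gaussian too

For $I\in x$, put
$$Y_I=\sum_{j\in I}c_{x,j}z_j,\qquad q_I=\mathbb E\Big|\sum_{j\in I}c_{x,j}\langle u_j,N_0\rangle\Big|^2.$$
Different blocks of $x$ have no edges between them, so their cross terms total at most $K^2\cdot K^2\cdot K^{-4}=1$. Hence $\sum_{I\in x}q_I\le L+1$.

Call $I$ *large* if $q_I\ge q$ and *small* otherwise. There are at most $(L+1)/q=\mathrm{poly}(\ell L/\delta)$ large blocks. Each $Y_I$ is within $K^2\delta_K$ in $L^3$ of a centered Gaussian with second moment $q_I$. Therefore $\sum_{I\text{ small}}\mathbb E|Y_I|^3=O(L\sqrt q)$.

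Given the hint, we modify the joint law of $\big(\sum_{I\text{ large}}Y_I,\ V_xw\big)$ in four steps. Each costs $O(\delta)$ in expected $d_{\rm BL}$.

1. Replace $\Delta_xw$ by the public vector $\Delta_xy_0$. This costs at most $\sqrt{L\delta_0}=\delta$.
2. Replace $R_xw$ by $G'_x$, and each $\langle u_j,w\rangle$ by $\langle u_j,y_0\rangle+z_j$. Before rounding, the pair is an $O(K^2)$-Lipschitz function of $(U_x,R_xw)$. So by Claim 9.2 and the choice of grid, this costs $O(K^2\delta_K)$.
3. Make the small blocks independent of each other and of the large ones, by Lemma 8.2.
4. Replace $\sum_{I\text{ small}}Y_I$ by an independent Gaussian. By Fact 5.1 this costs $O(\delta+\ell\delta^{-2}L\sqrt q)$.

Take the blocks as the final coordinates, and let $S(x)$ consist of the large blocks of $x$. Let $G_x$ be the centered sum of the two Gaussians. Let $Y_x$ be $\sum_{I\text{ large}}Y_I$ plus all the public terms, including the Gaussians' means. Rescaling $\delta$ by a constant proves Lemma 3.4. ∎

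## 10 Locality: Proof of Theorem 3

If $|X|<m$, let $z$ be the truth table of $f$. Otherwise apply Lemma 3.3 with parameter $\varepsilon_0=c(\gamma\varepsilon)^4$, for a small constant $c$. Conditioned on its hint, apply Lemma 3.4 with $\delta=\gamma\varepsilon_0$, and absorb $o_x$ into $Y_x$. The cost and the bounds on $k$ and $C$ are as claimed.

Let $\Phi:\mathbb R^\ell\to[-1,1]$ be $4\cdot\mathrm{median}/\gamma$, clipped to $[-1,1]$. Put
$$\bar\Phi_x(Y)=\mathbb E_{G_x}\Phi(Y+G_x),\qquad g_x(z)=\mathrm{sign}\,\bar\Phi_x(Y_x).$$
Let $\mathcal E$ be the event $|\mathrm{median}(Y_x+G_x)|\le\gamma/4$. A $(4/\gamma)$-Lipschitz test function gives $\Pr[\mathcal E]\le4\varepsilon_0+4\delta/\gamma=8\varepsilon_0$.

Let $s^2$ be the largest variance of a coordinate of $G_x$, and put $M=\varepsilon_0^{-1/6}$. If $s>4M$, then $|Y_x+G_x|>M+1$ with conditional probability at least $\frac12$. Comparing with $F(x)$ gives $\Pr[s>4M]\le6\ell/M^2+2\delta$.

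The median is 1-Lipschitz in the sup norm, and $\Phi$ is locally constant outside $\mathcal E$. So for every value of $Y_x$, the Gaussian Poincaré inequality gives
$$\mathrm{Var}_{G_x}\Phi(Y_x+G_x)\le(4s/\gamma)^2\Pr_{G_x}[\mathcal E].$$
It follows that
$$\mathbb E|\Phi(Y_x+G_x)-\bar\Phi_x(Y_x)|=O\big(\ell/M^2+\delta+M\sqrt{\varepsilon_0}/\gamma\big)=O(\ell\varepsilon_0^{1/3}/\gamma).$$

By Lemma 3.4, replacing $Y_x+G_x$ by $F(x)$ changes this by $O(\delta/\gamma)$. Finally, $\Phi(F(x))=f(x)$ except with probability $4\varepsilon_0$. So the error is $O(\ell\varepsilon_0^{1/3}/\gamma)\le\varepsilon$. ∎

## 11 Proof of Theorem 1

We may assume that $\gamma$ is below a small constant. Let $\mathcal N\subseteq\mathcal C$ have pairwise distances above $0.004$. We show that
$$d:=\ln|\mathcal N|=O(n\log^2(1/\gamma)).$$
A maximal such set is a $0.004$-cover of $\mathcal C$, so minimizing empirical error over it then proves the theorem, as in [BI91]. The claimed bound is smaller than $\ln\lfloor e^{m/\gamma^2}\rfloor$, so it suffices to prove it when $d\le m/\gamma^2$. Let $f$ be uniform on $\mathcal N$.

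### 11.1 Two representations

Apply Theorem 3 with error $\varepsilon_1=10^{-4}$. This gives a *coarse* representation with functions $g_x^1$, each reading at most $k_1=\mathrm{poly}(1/\gamma)$ symbols. Put
$$\eta=\varepsilon_1/k_1,\qquad R=\frac m\eta\Big(\frac2{\gamma^2}+\ln\frac1\eta\Big),\qquad\varepsilon_2=m/R.$$
Note that $\varepsilon_2=\mathrm{poly}(\gamma)$ and $\varepsilon_2\le\varepsilon_1$. Apply Theorem 3 again, independently given $f$, to get a *fine* representation with functions $g_x$ and error $\varepsilon_2$. The two hints cost $O(n\log^2(1/\gamma))$ in total.

Concatenate the two strings into one string $z$. Let $S(x)$ be the union of the two sets read at $x$, of size at most $k$. Apply Lemma 8.1, choosing $\delta$, $T$, and $\theta$ so that:

- $\delta\le\eta\,2^{-|\Sigma|^k}$;
- the bound in Lemma 8.2 is at most $\varepsilon_1/(2k_1+6)$;
- $\theta=1/((T+1)\Lambda)$.

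All these parameters depend only on $\gamma$. Call a block of $x$ *marked* if it contains a coarse coordinate. Each $x$ has at most $k_1$ marked blocks.

### 11.2 Virtual points

For $I\in x$, let $g_{x,I}:\Sigma^I\to\{\pm1\}$ be $g_x$ with all other blocks fixed to their true values. A *virtual point* is a pair $v=(I,g)$, where $I$ is a block and $g:\Sigma^I\to\{\pm1\}$. Its *label* is $f(v):=g(z_I)$. The set $\mathcal V$ of virtual points has size $O_\gamma(m)$.

Let $a_v(x)$ indicate that $I$ is a marked block of $x$ and $g_{x,I}=g$. Define
$$\omega(v)=\mathbb E_x[a_v(x)]/k_1,\qquad\hat\omega(v)=\mathbb E_x[a_v(x)W(x,I)]/k_1.$$
The measure $\omega$ has mass at most 1, and $\hat\omega$ has expected mass at most 1. Each block carries at most $2^{|\Sigma|^k}$ functions, so that many applications of Lemma 8.1(b) give
$$\mathbb E\sum_v|\omega(v)-\hat\omega(v)|\le\eta.\tag{7}$$

Reveal $\mathcal B$ and $z_{\mathcal B}$. By Lemma 8.1(a), $\hat\omega$ is now public, as are the distributions $Q_v(x)\propto a_v(x)W(x,I)$.

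Call $v$ *thick* if $\hat\omega(v)\ge\eta/|\mathcal V|$. Each $x$ lies in the support of at most $k_1$ of the $Q_v$. So the average of the $Q_v$ over any $n$ distinct thick points is $C^*|\mathcal V|/(\eta n)$-smooth, and this number is bounded in terms of $\gamma$. Choose $\kappa_0(\gamma)$ to be at least twice that bound, and large enough for both uses of Theorem 3.

Call $v$ *impure* if $\Pr_{Q_v}[f(x)\neq f(v)]>\gamma/8$. On the support of $Q_v$ we have $g_x(z)=f(v)$. Since $\mathbb EW\le1$ and $\mathcal B$ is independent of $(f,z)$ given the earlier hints,
$$\mathbb E\sum_v\hat\omega(v)\Pr_{Q_v}[f(x)\ne f(v)]\le\varepsilon_2.$$
So the impure points have expected $\hat\omega$-mass at most $8\varepsilon_2/\gamma$.

### 11.3 Their labels are cheap

Form a set $\mathcal T$ by including each thick $v$ independently with probability $\min(1,R\hat\omega(v))$. Reveal $\mathcal T$ and its labels. In expectation, $\mathcal T$ has at most $R$ points, of which at most $8R\varepsilon_2/\gamma\le n$ are impure. Put $\lambda=n/2R\le1$. We describe the labels in two parts.

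First, give the impure points and their labels as a string in $\{0,+,-\}^{\mathcal T}$. Encode each symbol with probabilities proportional to $(1,\lambda,\lambda)$. This shows that the string has entropy at most $R\ln(1+2\lambda)+n\ln(1/\lambda)$.

Given that string, the possible labelings of the remaining points have VC dimension below $n$, by Lemma 3.1. By the Sauer–Shelah lemma, they number at most
$$\sum_{i\le n}\binom{|\mathcal T|}i\le\lambda^{-n}(1+\lambda)^{|\mathcal T|}.$$
The total cost is therefore $O(n\log(2R/n))=O(n\log(1/\gamma))$.

### 11.4 Their labels determine the target

Finally, pin blocks as in Lemma 8.2, taking $\Pi_0$ to be everything revealed so far. Together with $z_{\mathcal B}$, this costs at most $m$. Let $f'$ be an independent draw from the posterior given all the hints, and let $z'$ be its string. Then $f$ and $f'$ label $\mathcal T$ identically.

If two concepts differ on thick points of $\hat\omega$-mass above $\eta$, then $\mathcal T$ misses all these points with probability at most $e^{-R\eta}\le\eta e^{-2d}$. So except with probability $\eta$, this happens for no pair in $\mathcal N$. Points that are not thick have $\hat\omega$-mass at most $\eta$. With (7), we get
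$$\mathbb E\,\omega\{v:f(v)\ne f'(v)\}\le4\eta.$$
Let $z^I$ be $z$ with block $I$ taken from $z'$. By the definition of $\omega$, the last inequality says that
$$\mathbb E\sum_{I\in x\text{ marked}}\mathbf 1[g_x(z)\ne g_x(z^I)]\le4\eta k_1=4\varepsilon_1.\tag{8}$$

Fix $x$ and the hints, and suppose first that the blocks of $x$ are exactly independent. Replace the marked blocks of $z$ by those of $z'$, one at a time. Every hybrid is distributed as $z$ on $S(x)$, and the last has the same coarse coordinates there as $z'$. Hence
$$\Pr[g_x^1(z)\ne g_x^1(z')]\le2\Pr[g_x^1(z)\ne g_x(z)]+\sum_{I\text{ marked}}\Pr[g_x(z)\ne g_x(z^I)].$$
Under the true law, each probability changes by at most twice the total variation distance from the product. On average, this adds at most $\varepsilon_1$ to the inequality.

With (8) and the two error bounds, we conclude that
$$\Pr[f(x)\neq f'(x)]\le2\varepsilon_1+2(\varepsilon_1+\varepsilon_2)+4\varepsilon_1+\varepsilon_1<0.002.$$
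Distinct members of $\mathcal N$ are $0.004$-far, so $f'=f$ with probability at least $\frac12$. By Fano's inequality, $d/2-\ln2$ is at most the total cost of the hints, which is $O(n\log^2(1/\gamma))$. ∎

## 12 Proof of Theorem 2

**Theorem 12.1 (Formal version of Theorem 2).** Let $p$ be a large prime, let $6\le t\le\ln p$ be an integer, and let $m\ge1$. There is a class with an $(m,\gamma,p^{t-6})$-weak learner for
$$\gamma=\Theta\big(p^{-2+1/t}/(t\ln^2p)\big),$$
such that strong learning it with probability $0.01$ requires $\Omega(mp^2/\ln p)$ samples.

The overhead here is $\frac1\gamma\cdot\Omega(p^{1/t}/(t\ln^3p))$. Given $\gamma$, Bertrand's postulate supplies a suitable $p$. For the first part of Theorem 2, take $t=2a+6\le8a$ and note that $1/\gamma\le p^2$. For the second, take $t=\lfloor\ln p/(8\ln\ln p)\rfloor$. The overhead is then $\Omega(\log^4(1/\gamma)/\gamma)$, which exceeds the bound of Theorem 1.

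### 12.1 The lattice

Let $X_0$ be the set of polynomials of degree at most $t$ over $\mathbb F_p$. For $x\in X_0$, let $a_x\in\{0,1\}^{\mathbb F_p^2}$ be the indicator of its graph.

Consider the code on $\mathbb F_p^2$ spanned by the monomials $\alpha^i\beta^j$ with $i+tj\le p-2$. Its dimension is $r\ge(p-1)^2/2t$. A codeword restricts on each graph to a polynomial of degree at most $p-2$, so it sums to zero there. Let
$$\mathcal L=\{w\in p^{-1}\mathbb Z^{p^2}:\ pw\bmod p\text{ is a codeword}\}.$$
Then $\det\mathcal L=p^{-r}$, and $\langle w,a_x\rangle\in\mathbb Z$ for all $w\in\mathcal L$. Define $f_w(x)=\mathrm{sign}(\langle w,a_x\rangle-\frac12)$.

**Claim 12.2.** There is a distribution on vectors $w\in\mathcal L$ with $|w|=O(p^{1-1/(2t)}\ln p)$ under which every fixed $h$ is $0.02$-close to $f_w$ with probability at most $e^{-d}$, where $d=p^2/(200\ln p)$.

*Proof.* Put $\sigma_0=1/(2p)$ and $\sigma_1=p^{-r/p^2}=O(p^{-1/(2t)})$. Fact 5.3 gives $Z(\sigma_1)\ge(2\pi)^{p^2/2}$. Since $\mathcal L\subseteq p^{-1}\mathbb Z^{p^2}$, we have $Z(\sigma_0)\le1.3^{p^2}$. The derivative of $\ln Z$ in $\ln\sigma$ is $\mathbb E|w|^2/\sigma^2$. So for some $\sigma\in[\sigma_0,\sigma_1]$, the discrete Gaussian has $\mathbb E|w|^2\ge\sigma^2p^2/(2\ln p)$.

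By Fact 5.3, $\mathbb E|w|^4=O(\sigma^4p^4)$. By the Paley–Zygmund inequality, $|w|^2\ge\sigma^2p^2/(4\ln p)$ with probability $\Omega(1/\ln^2p)$. Put $\mu_\alpha=\frac1p\sum_\beta w(\alpha,\beta)$ and $\mu=\sum_\alpha\mu_\alpha$. By Fact 5.3 again, with probability $1-O(1/p)$,
$$\|w\|_\infty\le\sigma\ln p,\qquad\max_\alpha|\mu_\alpha|\le\sigma\ln p/\sqrt p,\qquad|\mu|\le\sigma\ln p.$$
Condition on all these events. The bound on $|w|$ follows.

Fix such a $w$ and let $A(x)=\langle w,a_x\rangle-\mu$. This is a sum of $p$ centered, 4-wise independent terms bounded by $2\sigma\ln p$. Its variance is
$$s^2=|w|^2/p-\sum_\alpha\mu_\alpha^2\ge\sigma^2p/(5\ln p).$$
Hence $\mathbb EA^4\le(3+o(1))s^4$, and Hölder's inequality gives $\mathbb E|A|\ge(3^{-1/2}-o(1))s$.

Since $f_w(x)\langle w,a_x\rangle=|\langle w,a_x\rangle|$, any $h$ that is $0.02$-close to $f_w$ satisfies
$$\mathbb E[hA]\ge\mathbb E|A|-2|\mu|-2\sqrt{0.02}\,s\ge s/4.$$

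On the other hand, $\mathbb E[hA]=\langle w,u_h\rangle$ for the fixed vector $u_h=\mathbb E_x[h(x)(a_x-\mathbb Ea_x)]$. Pairwise independence gives $\mathrm{Var}\langle v,a_x\rangle\le|v|^2/p$ for all $v$, so $|u_h|\le p^{-1/2}$. By Fact 5.3, the event $\langle w,u_h\rangle\ge\sigma\sqrt{p/(80\ln p)}$ has probability at most $e^{-p^2/(160\ln p)}$. The conditioning multiplies this by $O(\ln^2p)$. ∎

The domain is $X=[m]\times X_0$. The class consists of the functions $(i,x)\mapsto f_{w_i}(x)$, with each $w_i$ in the support of this distribution.

### 12.2 Strong learning requires many samples

We count hypotheses as in [BHKT24]. Draw the $w_i$ independently. A hypothesis with error at most $0.01$ has error at most $0.02$ on at least half of the $m$ copies. For a fixed hypothesis, this has probability at most $2^me^{-dm/2}$.

Once its coins and unlabeled points are fixed, a learner with $M$ examples has at most $2^M$ possible outputs. So it succeeds with probability at most $2^{M+m}e^{-dm/2}$, which forces $M=\Omega(dm)$.

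### 12.3 The weak learner

Let $\mathcal K(x,x')=\min(\langle a_x,a_{x'}\rangle,t)/t\in[0,1]$. Distinct graphs share at most $t$ points, so the truncation affects only $x=x'$.

The vector $\tilde w=w-\frac1{2p}\mathbf 1$ satisfies $f_w(x)\langle\tilde w,a_x\rangle\ge\frac12$ and $|\tilde w|\le|w|+\frac12$. So for every $p^{t-3}$-smooth $D$ on $X_0$,
$$\begin{aligned}\mathbb E_{x,x'\sim D}[f_w(x)f_w(x')\mathcal K(x,x')]&\ge\frac1t\Big(\big|\mathbb E_D[f_w(x)a_x]\big|^2-p\sum_xD(x)^2\Big)\\&\ge\frac1t\Big(\frac1{(2|w|+1)^2}-p^{-3}\Big)\ \ge\ \gamma_1,\end{aligned}\tag{9}$$
where $\gamma_1=\Theta(p^{-2+1/t}/(t\ln^2p))$.

For each copy $i$ that appears in the sample, the learner takes the first example $(x_i,y_i)$ in it and sets $\bar h(i,x)=y_i\mathcal K(x_i,x)$. It sets $\bar h=0$ on the other copies. It then rounds each value independently to $\pm1$, preserving the mean.

Let $D$ be $p^{t-6}$-smooth on $X$. We account for the copies by their mass.

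- Copies of mass below $p^{-3}/m$ contribute at least $-p^{-3}$ to the advantage.
- On every other copy the conditional distribution is $p^{t-3}$-smooth. By (9), the expected advantage there is at least $\gamma_1$ if the copy appears, and it is zero otherwise.
- Copies of mass at least $1/(2m)$ carry at least half the mass, and each appears with probability at least $\frac13$.

The expected advantage is thus at least $\gamma_1/6-p^{-3}\ge\gamma_1/7$. This proves Theorem 12.1. ∎

Changing one example changes the advantage of $\bar h$ by at most $4p^{t-6}/m$. So by the bounded differences inequality, applied to the examples and then to the rounding, the learner also achieves advantage $\gamma_1/8$ with probability tending to 1 as $m$ grows.
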